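\documentclass{llncs}
\usepackage{amsmath,amssymb,enumerate}
\renewcommand\paragraph[1]{\smallskip\noindent\textbf{#1.}}
\newcommand{\KB}{\mathsf{KB}}
\newcommand{\CD}{\mathsf{CaseDesc}}
\newcommand{\pre}{\mathsf{pre}}
\newcommand{\fact}{\mathsf{fact}}
\newcommand{\pres}{\mathsf{pres}}
\newcommand{\facts}{\mathsf{facts}}
\newcommand{\Perm}{\mathsf{Perm}}
\newcommand{\Merge}{\mathsf{Merge}}
\newcommand{\ALC}{\mathcal{ALC}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bA}{\mathbb{A}}
\newcommand{\bB}{\mathbb{B}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bT}{\mathbb{T}}
\newcommand{\PT}{\mathbf{P}}
\newcommand{\NP}{\mathbf{NP}}
\newcommand{\coNP}{\mathbf{coNP}}

\title{The Price of Precedent\\ A Complexity Classification of Assertional Case Law over Fixed $\ALC$ Ontologies}
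\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
In the PriCL framework of Backes, Bendun, Hoffmann and Marnau, an action is permitted if some consistent selection of applicable precedents entails its legality without contradicting a higher court. We determine the complexity of this task for every fixed $\ALC$ ontology and every fixed finite vocabulary in which judges can affirm and deny legality. The input is a case description and a case law database, both written as conjunctions of assertions. The task is in $\PT$ or complete for one of $\NP$, $\coNP$, $\Theta_2^p$ and $\Sigma_2^p$. All five complexities occur, and an algorithm determines which one applies. Unless $\PT=\NP$, the task is tractable exactly when consistency checking is tractable and legality never depends on more than a constant number of assessable assertions. Unless the polynomial hierarchy collapses, the classification also says exactly when a polynomial-time procedure that calls the ontology's reasoner can replace the exponential search over precedents.
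\end{abstract}

\section{Introduction}

Privacy statutes leave many of their terms for the courts to interpret. A compliance tool therefore has to draw conclusions from earlier decisions, and these decisions may disagree. PriCL~\cite{pricl} formalizes this situation. Its central task, \emph{permissibility}, asks for a set of judicial assessments that apply to the circumstances, are jointly consistent, respect the binding cases, and entail that an action is legal.

Backes et al.\ solve the task by trying all sets of assessments. They ask whether this exponential overhead is inherent, and whether the task can be handed directly to the underlying logic. They prove $\Sigma_2^p$-completeness for propositional logic, and they recommend the description logic $\ALC$ for applications.

A worst-case bound for all of $\ALC$ says little about these questions, since a single entailment test is already ExpTime-complete. In an application the ontology is designed once, while the collection of decisions keeps growing. The designer needs to know what reasoning from precedent costs \emph{for that ontology}, and how the cost depends on which terms are left to the judges.

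\paragraph{Our contribution} We fix an arbitrary $\ALC$ TBox, a finite vocabulary, and the part of the vocabulary that judges may assess, which includes legality and illegality. Case descriptions, prerequisites and facts are conjunctions of assertions. We use the supporting-set form of permissibility from~\cite{pricl}, including prerequisites and binding cases.
\begin{itemize}
\item We classify every such setting. Permissibility is in $\PT$ or is complete for $\NP$, $\coNP$, $\Theta_2^p$ or $\Sigma_2^p$, according to decidable criteria (Theorem~\ref{thm:main}).
\item We answer the two questions above for every such setting, unless the polynomial hierarchy collapses (Corollary~\ref{cor:calls}). The least expected class is $\Theta_2^p$. There an argument may need arbitrarily many precedents, and checking one candidate may be $\coNP$-hard, yet logarithmically many reasoner calls suffice.
\item We derive the tractability boundary for deducibility (Theorem~\ref{thm:ded}). We also obtain a polynomial versus exponential gap for restating precedents as negation-free norms over independent circumstances (Theorem~\ref{thm:norms}). This gap needs no complexity assumption.
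\end{itemize}

\paragraph{Related work} The closest classification is that of Creignou, Egly and Schmidt~\cite{ces}. For each Boolean constraint language, they show that the existence of a consistent support is in $\PT$ or complete for $\NP$, $\coNP$ or $\Sigma_2^p$. Nordh and Zanuttini~\cite{nz} classify Boolean abduction. These works have no prerequisites or court hierarchy, and they use the known lattice of Boolean clones. Ontologies lead to arbitrary finite domains, where no such description is available.

Ordinary entailment under a fixed $\ALC$ ontology was connected to constraint satisfaction by Lutz and Wolter~\cite{lw} and Bienvenu et al.~\cite{bclw}. It has a dichotomy by the theorem of Bulatov~\cite{bulatov} and Zhuk~\cite{zhuk}. We build on this connection. Entailment from some consistent subset of the assertions is known as brave semantics~\cite{br}. Our lower bounds let one assessment state several assertions, so they do not classify brave semantics.

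Several of our techniques have earlier sources. The lifting in Section~\ref{sec:structures} is a one-sorted form of the lifted languages of~\cite{krt}. Bounded obstructions were related to polymorphisms in~\cite{llt}, and we use the absorption theory of~\cite{bk,bb}. Encoding formulas by identities between polymorphisms is standard~\cite{bbko}. Our $\Theta_2^p$ algorithm adapts Mar\'oti's retraction method~\cite{maroti} to a preprocessing problem in the sense of~\cite{cdls}. Monotone circuit bounds were applied to query rewriting in~\cite{kkpz}.

\section{Ingredients}

We first fix notation and state the published results on which the classification rests. We assume $\PT\neq\NP$, since otherwise all five classes coincide. Reductions are polynomial-time many-one reductions.

\paragraph{World knowledge} The world knowledge $\KB$ is an $\ALC$ TBox. A \emph{vocabulary} $\Sigma$ is a finite set of role names and $\ALC$ concepts. A \emph{$\Sigma$-ABox} is a finite set of assertions $C(x)$ and $r(x,y)$ with $C,r\in\Sigma$, read as a conjunction. Consistency and entailment ($\models$) are always relative to $\KB$. We identify $\neg\neg C$ with $C$.

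\paragraph{Constraint satisfaction} All structures are finite and have a finite relational signature. The domain of $\bE$ is $E$. An \emph{instance} is a finite set of atoms $R(v_1,\dots,v_r)$ over a finite set of variables. A \emph{solution} in $\bE$ maps the variables to $E$ and makes all atoms true. We write $H\to\bE$ if the instance $H$ has a solution, and $\mathrm{CSP}(\bE)$ is the problem of deciding this. ABoxes and structures can themselves be read as instances.

A structure is a \emph{core} if all its endomorphisms are automorphisms. Every structure has a core with the same solvable instances. An $n$-ary \emph{polymorphism} of $\bE$ is a solution of the power $\bE^n$ in $\bE$. It acts on tuples coordinatewise. An operation $g$ is \emph{idempotent} if $g(x,\dots,x)=x$.

A system of identities such as $f(x,y)=g(x,y,y)$ between unknown polymorphisms can be written as an instance. Take one copy of the appropriate power of $\bE$ for each unknown, and identify the variables that the identities equate.

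\paragraph{Tractability} A \emph{projection factor} of an algebra consists of a subuniverse $S$ and a surjection $\kappa:S\to\{0,1\}$ with the following property. Every operation $g$ has an index $i(g)$ such that $\kappa(g(x_1,\dots,x_n))=\kappa(x_{i(g)})$ on $S$.

\smallskip\noindent\emph{Fact 1} (\cite{bulatov,zhuk}). Every $\mathrm{CSP}(\bE)$ is in $\PT$ or $\NP$-complete, and it is decidable which. It is in $\PT$ if the relations of $\bE$ are invariant under an idempotent algebra on $E$ that has no projection factor.

\paragraph{Absorption} Let $B$ be a subuniverse of a finite idempotent algebra with universe $A$. A \emph{J\'onsson chain} for $B$ is a sequence of ternary term operations $d_1,\dots,d_n$ with $d_i(B,A,B)\subseteq B$ and
\begin{equation}\label{eq:chain}
d_1(x,x,y)=x,\qquad d_i(x,y,y)=d_{i+1}(x,x,y),\qquad d_n(x,y,y)=y.
\end{equation}

\noindent\emph{Fact 2} (\cite[Theorem 1.1]{bb}). Suppose that the term operations of the algebra are exactly the polymorphisms of some structure with finite signature. If $B$ has a J\'onsson chain, then $B$ is \emph{absorbing}: some term operation takes a value in $B$ whenever at most one of its arguments lies outside $B$.

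\paragraph{Few oracle calls} The class $\Theta_2^p$ consists of the problems decidable in polynomial time with $O(\log n)$ calls to an $\NP$ oracle.

\smallskip\noindent\emph{Fact 3} (\cite{bh,wagner}). A constant number of rounds of polynomially many parallel $\NP$ queries also gives $\Theta_2^p$. The following problem is $\Theta_2^p$-complete: given pairs $(\varphi_i,\psi_i)$ of CNF formulas, is there an $i$ such that $\varphi_i$ is satisfiable and $\psi_i$ is not?

\section{Defining the Classification}

We define the task (Section~\ref{sec:perm}), translate the world knowledge into finite structures (Section~\ref{sec:structures}), and state the criteria and the main theorem (Section~\ref{sec:criteria}). Proofs are given in the appendix.

\subsection{Settings and Permissibility}\label{sec:perm}

\begin{definition}[Setting]
A \emph{setting} $\cS=(\KB,\Sigma,\Delta,L)$ consists of a TBox, a vocabulary $\Sigma$ whose concepts are closed under negation, an \emph{assessable} vocabulary $\Delta\subseteq\Sigma$, and a concept $L$. Both $L$ and $\neg L$ are satisfiable and belong to $\Delta$.
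\end{definition}

We read $L(a)$ as ``action $a$ is legal''.

\begin{definition}[Permissibility]\label{def:perm}
An input of $\Perm(\cS)$ consists of
\begin{itemize}
\item an individual $a$ and a consistent $\Sigma$-ABox $\CD$;
\item a set $\cP$ of \emph{assessments} $\pre\to\fact$, where $\pre$ is a $\Sigma$-ABox, $\fact$ is a $\Delta$-ABox, and their union is consistent;
\item a set $\cB$ of \emph{binding cases} $(\pres,\facts)$, where $\pres\cup\facts$ is a consistent $\Sigma$-ABox and $\facts\setminus\pres$ is a $\Delta$-ABox.
\end{itemize}
A binding case is \emph{active} if $\CD\cup\pres$ is consistent. For $\cA\subseteq\cP$, let $K(\cA)$ be the union of $\CD$ and the facts of the members of $\cA$. We call $\cA$ a \emph{support} if
\begin{enumerate}[(S1)]
\item every member of $\cA$ is \emph{applicable}, that is, $\CD\models\pre$;
\item $K(\cA)\models L(a)$;
\item $K(\cA)$ is consistent;
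\item $K(\cA)\cup\facts$ is consistent for every active binding case.
\end{enumerate}
The question is whether $L(a)$ is \emph{permitted}, that is, whether a support exists. It is \emph{deducible} if it is permitted and $\neg L(a)$ is not.
\end{definition}

Conditions (S1)--(S3) define the supporting sets of~\cite[Definition 11]{pricl}. Condition (S4) says that the case built from $\cA$ in their Algorithm~1 has no conflict in the sense of their Definition~8. We take this formulation as the definition and do not use its relation to arbitrary proof trees.

A PriCL database whose proof trees have only conjunctive steps and ABox leaves gives such an input. The set $\cP$ holds its warranted assessment leaves, and $\cB$ holds the cases that bind the deciding court. An axiom leaf is both a fact and a prerequisite, which explains the condition on $\facts\setminus\pres$. Conversely, all inputs in our lower bounds come from consistent PriCL databases (Appendix~\ref{app:lower}).

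\subsection{From World Knowledge to Finite Structures}\label{sec:structures}

The \emph{type} of an element in a model of $\KB$ records which subconcepts of $\KB$ and $\Sigma$ it satisfies. Let $\bT$ be the $\Sigma$-structure of all realizable types. A concept holds of the types that contain it. A role $r$ holds of $(t,t')$ if some model has an $r$-edge from an element of type $t$ to one of type $t'$. This structure is computable, and the following lemma is standard~\cite{lw,bclw}.

\begin{lemma}\label{lem:types}
A $\Sigma$-ABox $X$ is consistent iff $X\to\bT$. A consistent $X$ entails a role assertion only if it contains it. Adding to $X$ a consistent ABox that mentions neither $a$ nor an individual of $X$ affects neither consistency nor entailment of $L(a)$.
\end{lemma}

Only consistent ABoxes can support a decision. We therefore need to study constraint problems on instances that are promised to be solvable in a second structure.

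Let $\bA$ and $\bB$ have the same signature. The \emph{lift} $\bA^{[\bB]}$ has as its domain all functions from $B$ to $A$. For every symbol $R$ and every $\bar b\in R^{\bB}$ it has the relation
\[
R_{\bar b}=\{(h_1,\dots,h_r)\mid (h_1(b_1),\dots,h_r(b_r))\in R^{\bA}\}.
\]
Instances are translated in both directions, atom by atom:
\begin{align*}
X^\sharp&=\{R_{\bar b}(\bar x)\mid R(\bar x)\in X,\ \bar b\in R^{\bB}\},\\
Y^\flat&=\{R((y_1,b_1),\dots,(y_r,b_r))\mid R_{\bar b}(\bar y)\in Y\}.
\end{align*}

\begin{lemma}\label{lem:lift}
The map $(y,b)\mapsto b$ solves $Y^\flat$ in $\bB$, and $Y^\flat\to\bA$ iff $Y\to\bA^{[\bB]}$. If $X\to\bB$, then $X\to\bA$ iff $X^\sharp\to\bA^{[\bB]}$.
\end{lemma}

For $\Lambda,\Lambda'\subseteq\Sigma$, the promise problem $\Merge(\Lambda,\Lambda')$ asks whether the union of a consistent $\Lambda$-ABox and a consistent $\Lambda'$-ABox is consistent.

\begin{lemma}\label{lem:merge}
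$\Merge(\Lambda,\Lambda')$ is either solvable in polynomial time or $\NP$-hard by a reduction that respects the promise. It is decidable which. If consistency of $\Lambda$-ABoxes is $\NP$-hard, then so is $\Merge(\Lambda,\Lambda)$.
\end{lemma}

We next apply the lift to entailment. Let $G$ be a new unary symbol, put $X[a]=X\cup\{G(a)\}$, and let $\bT_t$ be $\bT$ with $G$ interpreted as $\{t\}$. For types $t\ni L$ and $s\not\ni L$, let $\bE_{t,s}$ be the core of $\bT_s^{[\bT_t]}$. For fixed $t$, these structures have a common signature and are preordered by $\to$. Let $\cE_t$ contain one structure from each maximal equivalence class.

We call the members of the sets $\cE_t$ the \emph{entailment structures} of $\cS$. Their relations $R_{\bar b}$ with $R\in\Delta$, and the atoms using them, are called \emph{soft}.

\begin{lemma}\label{lem:transfer}
Let $t$ be a type containing $L$.
\begin{enumerate}[(a)]
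\item If $X[a]\to\bT_t$, then $X\models L(a)$ iff $X[a]^\sharp$ has no solution in any $\bE\in\cE_t$.
\item Fix $\bE\in\cE_t$. From an instance $H$ one can compute in polynomial time a $\Sigma$-ABox $H^\circ$, and a $\Delta$-assertion $\beta^\circ$ for each soft atom $\beta$ on its variables, with the following properties. For every set $B$ of such atoms, $H^\circ\cup B^\circ\cup\{L(a)\}$ is consistent, and
\[
H^\circ\cup B^\circ\models L(a)\quad\text{iff}\quad H\cup B\not\to\bE.
\]
\end{enumerate}
\end{lemma}

\subsection{The Criteria}\label{sec:criteria}

We say that \emph{consistency is easy} if $\mathrm{CSP}(\bT)$ is in $\PT$, and that \emph{merging is easy} if $\Merge(\Sigma,\Delta)$ is. Otherwise we call them \emph{hard}. The third criterion limits how many assessments an argument can need.

\begin{definition}[Bounded Setting]
A setting is \emph{bounded} if there is a $k$ such that every consistent $\Sigma$-ABox entailing $L(a)$ has a subset that entails $L(a)$ and contains at most $k$ $\Delta$-assertions.
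\end{definition}

The subset may contain any number of other assertions. A bounded setting can therefore use recursive world knowledge.

The last criterion asks whether assessments can steer the hard part of the reasoning. A selector, defined next, reads truth values from polymorphisms. Sensitivity means that soft atoms can force such a value to be true.

\begin{definition}[Sensitive Setting]
Let $\bE$ be an entailment structure. A binary polymorphism $f$ is \emph{protective} if $f(R,E^r)\subseteq R$ for every soft relation $R\subseteq E^r$. A \emph{selector} is a map $\xi$ from the binary polymorphisms to $\{0,1\}$ such that every ternary polymorphism $g$ satisfies
\[
\xi(g(x,y,y))+\xi(g(y,x,y))+\xi(g(y,y,x))=1.
\]
The structure is \emph{sensitive} if some selector has value $1$ on all protective polymorphisms. A setting is \emph{sensitive} if one of its entailment structures is.
\end{definition}

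\begin{theorem}\label{thm:main}
Let $\cS$ be a setting.
\begin{enumerate}[(1)]
\item If consistency is easy and $\cS$ is bounded, then $\Perm(\cS)$ is in $\PT$.
\item If consistency is easy and $\cS$ is unbounded, it is $\NP$-complete.
\item If consistency is hard, $\cS$ is bounded and merging is easy, it is $\coNP$-complete.
\item If none of (1)--(3) applies and $\cS$ is not sensitive, it is $\Theta_2^p$-complete.
\item If none of (1)--(3) applies and $\cS$ is sensitive, it is $\Sigma_2^p$-complete.
\end{enumerate}
It is decidable which case applies to a given setting.
\end{theorem}

\section{Reasoning Tasks}

We now turn the criteria into reductions and algorithms. Afterwards we apply them to deducibility and to norms.

\paragraph{Hardness of permissibility} Unboundedness says only that large arguments exist. A reduction needs such arguments of every size, and it must be able to construct them. Absorption theory provides this.

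\begin{lemma}\label{lem:chain}
Boundedness is decidable. If $\cS$ is unbounded, then for $n\geq1$ one can compute, in time polynomial in $n$, a $\Sigma$-ABox $X$ and $\Delta$-ABoxes $Z_1,\dots,Z_n$ whose union is consistent with $L(a)$ and such that, for $J\subseteq\{1,\dots,n\}$,
\[
X\cup\bigcup_{j\in J}Z_j\models L(a)\quad\text{iff}\quad J=\{1,\dots,n\}.
\]
\end{lemma}

In a sensitive setting, assessments can set the variables of an arbitrary formula.

\begin{lemma}\label{lem:steer}
Let $\cS$ be sensitive. From a CNF formula $\varphi(\bar x,\bar y)$ one can compute in polynomial time a $\Sigma$-ABox $X$, and a $\Delta$-ABox $Z_\ell$ for each literal $\ell$ over $\bar x$, whose union is consistent with $L(a)$ and such that, for every set $U$ of these literals,
\[
X\cup\bigcup_{\ell\in U}Z_\ell\models L(a)\quad\text{iff}\quad\varphi\wedge\bigwedge U\text{ is unsatisfiable}.
\]
\end{lemma}

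We make two assessments incompatible by letting them disagree about the legality of an unrelated action. Binding cases contribute further tests, since one has to determine whether they are active.

\begin{proposition}\label{prop:lower}
$\Perm(\cS)$ is
\begin{enumerate}[(a)]
\item $\NP$-hard if $\cS$ is unbounded;
\item $\Sigma_2^p$-hard if $\cS$ is sensitive;
\item $\coNP$-hard if consistency is hard;
\item $\Theta_2^p$-hard if consistency is hard and, in addition, $\cS$ is unbounded or merging is hard.
\end{enumerate}
\end{proposition}

\paragraph{Deciding permissibility} The main difficulty is to show that \emph{every} setting that is not sensitive avoids the second quantifier alternation. We use a small sample of solutions that depends only on the case description. A set $W$ of solutions of an instance is \emph{complete} if, for every variable $v$ and every solution $\sigma$, some $w\in W$ has $w(v)=\sigma(v)$.

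\begin{lemma}\label{lem:retract}
Let $\bE$ be an entailment structure that is not sensitive. Given an instance $H$, a complete set of its solutions in $\bE$, and a set $B$ of soft atoms on its variables, one can decide $H\cup B\to\bE$ in polynomial time.
\end{lemma}

The idea is that a protective polymorphism can move any solution towards a sampled one without violating a soft atom. We use this to shrink the domains of the variables for as long as possible. A projection factor of a remaining domain would give a selector, and insensitivity would then allow another shrinking step. So the remaining problem is tractable.

This leads to the following algorithm. For each type $t\ni L$, let $H_t$ be $\CD[a]^\sharp$, formed with respect to $\bT_t$, with all individuals of the input as variables.
\begin{enumerate}
\item By parallel $\NP$ queries, find the applicable assessments and the active binding cases. In the same round, for all $t$ and $\bE\in\cE_t$, find the pairs $(v,d)$ such that some solution of $H_t$ in $\bE$ maps $v$ to $d$.
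\item By one further $\NP$ query, ask whether the following objects exist:
\begin{itemize}
\item a set $\cA$ of applicable assessments, a type $t\ni L$, and a solution of $K(\cA)[a]$ in $\bT_t$;
\item solutions in $\bT$ witnessing (S4);
\item for every $\bE\in\cE_t$, one solution of $H_t$ for each pair found in Step~1, such that the algorithm of Lemma~\ref{lem:retract} reports $K(\cA)[a]^\sharp\not\to\bE$.
\end{itemize}
\end{enumerate}

\begin{proposition}\label{prop:upper}
$\Perm(\cS)$ is always in $\Sigma_2^p$. It is in $\NP$ if consistency is easy, and in $\PT$ if moreover $\cS$ is bounded. It is in $\coNP$ if $\cS$ is bounded and merging is easy. It is in $\Theta_2^p$ if $\cS$ is not sensitive.
\end{proposition}

Propositions~\ref{prop:lower} and~\ref{prop:upper} give the five cases of Theorem~\ref{thm:main}. The first three criteria are decidable by Fact~1 and Lemmas~\ref{lem:merge} and~\ref{lem:chain}. Sensitivity can be checked by a finite search. This proves the theorem.

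\paragraph{Deducibility} Let $\bar\cS$ be the setting obtained by using $\neg L$ in place of $L$.

\begin{theorem}\label{thm:ded}
Deducibility is in $\PT$ if consistency is easy and both $\cS$ and $\bar\cS$ are bounded. Otherwise it is $\NP$-hard or $\coNP$-hard. It is in $\Theta_2^p$ if neither setting is sensitive. Otherwise it is $\Sigma_2^p$-hard or $\Pi_2^p$-hard.
\end{theorem}

\paragraph{Norm extraction} Backes et al.\ extract a norm from a single case. Boundedness determines whether the permissions of a whole database can be restated by few norms.

Fix a concept $F\in\Sigma$ such that $F$ and $\neg F$ are satisfiable. Consider an input with individuals $e_1,\dots,e_m\neq a$ that occur only in prerequisites of $\cP$, and only in assertions $F(e_j)$. We call these assertions \emph{flags}. They model independent circumstances. The \emph{policy} of the input is the monotone Boolean function that tells, for each set of flags added to $\CD$, whether $L(a)$ is permitted. A \emph{positive norm} permits $L(a)$ whenever a given conjunction of flags holds.

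\begin{theorem}\label{thm:norms}
If $\cS$ is bounded with bound $k$, every policy is expressed by at most $(|\cP|+1)^k$ positive norms. Otherwise there are inputs of size $n^{O(1)}$ whose policies require monotone circuits of size $2^{n^{\Omega(1)}}$. Neither statement needs a complexity assumption.
\end{theorem}

The lower bound also covers negation-free propositional rules with auxiliary terms and recursion, since these unfold into monotone circuits with polynomial overhead.

\section{Logic Selection}

The classification answers the two questions of Backes et al.\ for each setting.\footnote{Theorem 7 of~\cite{pricl} asserts an encoding of first-order permissibility into first-order satisfiability. No such encoding is computable, because permissibility with an empty database includes first-order validity. We do not use that theorem.} By the \emph{reasoner} we mean an oracle for inconsistency of $\Sigma$-ABoxes.

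\begin{corollary}\label{cor:calls}
Assume that the polynomial hierarchy does not collapse. Then $\Perm(\cS)$ is decidable in polynomial time with the reasoner exactly in cases (1), (3) and (4) of Theorem~\ref{thm:main}, and there $O(\log n)$ calls suffice. It reduces to a single inconsistency test exactly in cases (1) and (3).
\end{corollary}

Indeed, the reasoner's problem is in $\PT$ in cases (1) and (2), and is $\coNP$-complete in the others. The next example shows that all five complexities occur. It also shows that making one more role assessable can change the complexity.

\begin{example}\label{ex:five}
Let $\mathsf{Col}=\{C_i\sqsubseteq\forall e.\neg C_i\mid i=1,2,3\}$ and
\begin{align*}
\KB_1&=\{\exists r.L\sqsubseteq L\},\\
\KB_2&=\mathsf{Col}\cup\{\top\sqsubseteq C_1\sqcup C_2\sqcup C_3\},\\
\KB_3&=\KB_1\cup\mathsf{Col}\cup\{L\sqsubseteq\forall e.L,\ \exists e.L\sqsubseteq L,\ \neg L\sqsubseteq C_1\sqcup C_2\sqcup C_3\}.
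\end{align*}
The first TBox says that an action covered by a legal action is legal. Let $\Sigma$ consist of $L$, $\neg L$ and the roles of the TBox.
\begin{center}
\begin{tabular}{c@{\qquad}c@{\qquad}l}
World knowledge&Assessable roles&Permissibility\\\hline
$\KB_1$&none&in $\PT$\\
$\KB_1$&$r$&$\NP$-complete\\
$\KB_2$&none&$\coNP$-complete\\
$\KB_3$&$r$&$\Theta_2^p$-complete\\
$\KB_3$&$r,e$&$\Sigma_2^p$-complete
\end{tabular}
\end{center}
\end{example}

In the \emph{privacy cases} of~\cite{pricl}, the legality predicate occurs neither in the world knowledge nor in case descriptions. It enters through assessments such as $(\neg C\sqcup L)(a)$. The classification carries over to vocabularies of this form.

\begin{corollary}\label{cor:privacy}
Let $L$ be a concept name that does not occur in $\KB$. Suppose that the concepts in the $L$-free part $\Sigma_0$ of $\Sigma$ form a Boolean algebra up to equivalence. Suppose also that every other member of $\Sigma$ is assessable and is a Boolean combination of $L$ and concepts of $\Sigma_0$. Then Theorem~\ref{thm:main} remains true when case descriptions and prerequisites must be $\Sigma_0$-ABoxes.
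\end{corollary}

\section{Conclusion}

For assertional case law over a fixed $\ALC$ ontology and vocabulary, permissibility has one of five complexities. The applicable one can be computed before any decision is entered into the database.

The classification does not cover decisions that introduce new concept inclusions, or proof trees with disjunctive steps. Our lower bounds use assessments with several assertions, and persuasive precedents that may contradict one another. The upper bounds remain valid if each assessment states one assertion or if all cases bind one another. We leave the exact classification under those restrictions open.

\begin{thebibliography}{99}
\bibitem{ab} N. Alon and R. B. Boppana. The monotone circuit complexity of Boolean functions. \emph{Combinatorica} 7, 1987.
\bibitem{pricl} M. Backes, F. Bendun, J. Hoffmann, and N. Marnau. PriCL: Creating a precedent. A framework for reasoning about privacy case law. \emph{POST}, 2015. Numbering refers to the long version on arXiv.
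\bibitem{bb} L. Barto and J. Bul\'in. Deciding absorption in relational structures. \emph{Algebra Universalis} 78, 2017. arXiv:1601.06450.
\bibitem{bbko} L. Barto, J. Bul\'in, A. Krokhin, and J. Opr\v{s}al. Algebraic approach to promise constraint satisfaction. \emph{J. ACM} 68, 2021.
\bibitem{bk} L. Barto and A. Kazda. Deciding absorption. \emph{Int. J. Algebra Comput.} 26, 2016. arXiv:1512.07009.
\bibitem{bclw} M. Bienvenu, B. ten Cate, C. Lutz, and F. Wolter. Ontology-based data access: A study through disjunctive Datalog, CSP, and MMSNP. \emph{ACM Trans. Database Syst.} 39, 2014. arXiv:1301.6479.
\bibitem{br} M. Bienvenu and R. Rosati. Tractable approximations of consistent query answering for robust ontology-based data access. \emph{IJCAI}, 2013.
\bibitem{bulatov} A. A. Bulatov. A dichotomy theorem for nonuniform CSPs. \emph{FOCS}, 2017.
\bibitem{bh} S. R. Buss and L. Hay. On truth-table reducibility to SAT. \emph{Inf. Comput.} 91, 1991.
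\bibitem{cdls} M. Cadoli, F. M. Donini, P. Liberatore, and M. Schaerf. Preprocessing of intractable problems. \emph{Inf. Comput.} 176, 2002.
\bibitem{ces} N. Creignou, U. Egly, and J. Schmidt. Complexity classifications for logic-based argumentation. \emph{ACM Trans. Comput. Log.} 15, 2014. arXiv:1304.5388.
\bibitem{kkpz} S. Kikot, R. Kontchakov, V. Podolskii, and M. Zakharyaschev. Exponential lower bounds and separation for query rewriting. \emph{ICALP}, 2012. arXiv:1202.4193.
\bibitem{krt} V. Kolmogorov, M. Rol\'inek, and R. Takhanov. Effectiveness of structural restrictions for hybrid CSPs. \emph{ISAAC}, 2015. arXiv:1504.07067.
\bibitem{llt} B. Larose, C. Loten, and C. Tardif. A characterisation of first-order constraint satisfaction problems. \emph{Log. Methods Comput. Sci.} 3, 2007.
\bibitem{lw} C. Lutz and F. Wolter. The data complexity of description logic ontologies. \emph{Log. Methods Comput. Sci.} 13, 2017. arXiv:1611.02453.
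\bibitem{maroti} M. Mar\'oti. Tree on top of Maltsev. Manuscript, 2011.
\bibitem{nz} G. Nordh and B. Zanuttini. What makes propositional abduction tractable. \emph{Artif. Intell.} 172, 2008.
\bibitem{schaefer} T. J. Schaefer. The complexity of satisfiability problems. \emph{STOC}, 1978.
\bibitem{wagner} K. W. Wagner. Bounded query classes. \emph{SIAM J. Comput.} 19, 1990.
\bibitem{zhuk} D. Zhuk. A proof of the CSP dichotomy conjecture. \emph{J. ACM} 67, 2020.
\end{thebibliography}

\appendix
\section{Postponed Proofs}

\subsection{Proof of Lemma~\ref{lem:types}}

A model of $\KB$ and $X$ gives a solution by mapping individuals to their types. Conversely, let $h$ be a solution. For each individual $x$, take a tree-shaped model of $\KB$ whose root is $x$ and has type $h(x)$. Form the disjoint union and add the role edges asserted in $X$.

Every added edge joins a pair of types that is joined by the same role in some model. It therefore neither violates a universal restriction in the type of its source nor witnesses an existential restriction that this type denies. By induction on concepts, all elements keep their types. We obtain a model of $\KB$ and $X$ in which individuals are joined only by asserted edges. This proves the first two claims.

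The last claim holds because solutions on disjoint sets of variables can be combined, and $X\models L(a)$ iff $X\cup\{\neg L(a)\}$ is inconsistent.\qed

\subsection{Proof of Lemma~\ref{lem:lift}}

The first claim is immediate from $\bar b\in R^{\bB}$. The equation $\sigma'(y,b)=\sigma(y)(b)$ matches the solutions $\sigma$ of $Y$ in $\bA^{[\bB]}$ with the solutions $\sigma'$ of $Y^\flat$ in $\bA$.

Finally, $(X^\sharp)^\flat$ is the product $X\times\bB$, which maps to $X$. If $h$ solves $X$ in $\bB$, then $x\mapsto(x,h(x))$ maps $X$ to this product. Hence $X\to\bA$ iff $(X^\sharp)^\flat\to\bA$ iff $X^\sharp\to\bA^{[\bB]}$.\qed

\subsection{Proof of Lemma~\ref{lem:merge}}

A pair of ABoxes is an instance over the disjoint union of the signatures $\Lambda$ and $\Lambda'$. Let $\bA$ interpret both parts as in $\bT$. Obtain $\bB_1$ from $\bA$ by making all relations of the second part full, and $\bB_2$ by making those of the first part full.

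The instance maps to $\bB=\bB_1\times\bB_2$ iff both ABoxes are consistent. It maps to $\bA$ iff their union is consistent. By Lemma~\ref{lem:lift}, the translations $\sharp$ and $\flat$ are reductions between $\Merge(\Lambda,\Lambda')$ and $\mathrm{CSP}(\bA^{[\bB]})$, and $\flat$ respects the promise. Fact~1 gives the dichotomy and its decidability.

A polynomial algorithm for $\Merge(\Lambda,\Lambda)$ decides consistency of $\Lambda$-ABoxes. Check each assertion by itself, and then add the assertions one at a time until a failure occurs. This gives the last claim.\qed

\subsection{Proof of Lemma~\ref{lem:transfer}}

By Lemma~\ref{lem:types}, $X\not\models L(a)$ iff $X[a]\to\bT_s$ for some $s\not\ni L$.

(a) By Lemma~\ref{lem:lift}, this is equivalent to $X[a]^\sharp\to\bE_{t,s}$ for some $s\not\ni L$. Every $\bE_{t,s}$ maps to a member of $\cE_t$, which proves the claim.

(b) Let $Y$ be the union of $H\cup B$ and a copy of $\bE$ on fresh variables. Every $G$-atom of $Y^\flat$ has the form $G((y,t))$. Rename all these individuals $(y,t)$ to $a$, delete the $G$-atoms, and call the resulting ABox $Z$. No $G$-atom comes from $B$, so the renaming does not depend on $B$. Thus $Z$ has the form $H^\circ\cup B^\circ$, where $H^\circ$ comes from $H$ and the copy of $\bE$.

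Projection to the second coordinate, with $a\mapsto t$, solves $Z[a]$ in $\bT_t$. Hence $Z\cup\{L(a)\}$ is consistent. Since $G$ is a singleton in $\bT_s$, we also have
\[
Z[a]\to\bT_s\quad\text{iff}\quad Y^\flat\to\bT_s\quad\text{iff}\quad Y\to\bE_{t,s}.
\]
If this holds for some $s\not\ni L$, then $\bE\to\bE_{t,s}$. Maximality gives $\bE_{t,s}\to\bE$, and so $H\cup B\to\bE$. Conversely, $H\cup B\to\bE$ implies $Y\to\bE$, and $\bE$ is one of the $\bE_{t,s}$.\qed

\subsection{Proof of Lemma~\ref{lem:chain}}

Let $\bE$ be an entailment structure with a soft relation $R\subseteq E^r$. Consider the algebra on $E^r$ whose operations are the idempotent polymorphisms of $\bE$, acting coordinatewise. The set $R$ is a subuniverse.

This algebra satisfies the hypothesis of Fact~2. An operation on $E^r$ preserves all relations $\{(u,v)\mid u_i=v_j\}$ iff it is the coordinatewise action of one operation on $E$. Imposing the relations of $\bE$ and all singletons on first coordinates then says that this operation is an idempotent polymorphism.

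It is decidable whether $R$ has a J\'onsson chain. Form a finite digraph on the binary operations, with an edge from $d(x,x,y)$ to $d(x,y,y)$ for every idempotent ternary polymorphism $d$ satisfying $d(R,E^r,R)\subseteq R$. A chain is a walk from the first projection to the second. It remains to show that $\cS$ is bounded iff all soft relations of all entailment structures have chains, and to give the construction.

\paragraph{All chains exist} Let $R$ be a nonempty soft relation. Fact~2 gives an absorbing polymorphism $g$, say of arity $m$. An inclusion-minimal unsolvable instance has fewer than $m$ $R$-atoms. Otherwise, choose $m$ of them, and let $\sigma_i$ satisfy every atom except the $i$-th chosen one. Then $g(\sigma_1,\dots,\sigma_m)$ satisfies all atoms. If $R$ is empty, a minimal unsolvable instance has at most one $R$-atom. So for each $\bE$ there is a bound $k_{\bE}$ on the number of soft atoms in minimal unsolvable instances.

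Let $X$ be consistent and entail $L(a)$. Then $X[a]\to\bT_t$ for some $t\ni L$. By Lemma~\ref{lem:transfer}(a), we can choose a minimal unsolvable subset of $X[a]^\sharp$ for each $\bE\in\cE_t$. Delete from $X$ every $\Delta$-assertion that contributes no atom to these subsets. At most $\sum_{\bE\in\cE_t}k_{\bE}$ $\Delta$-assertions remain. By Lemma~\ref{lem:transfer}(a) again, $L(a)$ is still entailed. Hence $\cS$ is bounded.

\paragraph{Some $R$ has no chain} Let $H$ be the instance describing a unary polymorphism $\alpha$ and ternary polymorphisms $d_1,\dots,d_n$ with
\[
d_1(x,x,y)=\alpha(x),\quad d_i(x,y,y)=d_{i+1}(x,x,y),\quad d_n(x,y,y)=\alpha(y).
\]
Let $B_i$ be the set of $R$-atoms expressing $d_i(R,E^r,R)\subseteq R$. Altogether there are $O(n)$ atoms.

The instance $H\cup B_1\cup\dots\cup B_n$ has no solution. In a solution, $\alpha$ would be an automorphism because $\bE$ is a core. The operations $\alpha^{-1}d_i$ would be idempotent and would form a chain as in~\eqref{eq:chain}.

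If $B_i$ is omitted, there is a solution. Take $\alpha$ to be the identity, and let $d_j$ be the first projection for $j<i$, the second for $j=i$, and the third for $j>i$.

By Lemma~\ref{lem:transfer}(b), the ABoxes $X=H^\circ$ and $Z_j=B_j^\circ$ have the stated properties. A subset of their union that entails $L(a)$ must contain, for each $j$, an assertion of $Z_j$ that lies in no other $Z_i$. It therefore has at least $n$ $\Delta$-assertions. As $n$ is arbitrary, $\cS$ is unbounded.\qed

\subsection{Proof of Lemma~\ref{lem:steer}}

Let $\bE$ be a sensitive entailment structure, witnessed by $\xi$. Every Boolean relation can be defined, using auxiliary variables, by clauses of the form ``exactly one of $u,v,w$ is true''~\cite{schaefer}. Convert $\varphi$ to 3-CNF with auxiliary variables and apply such definitions to its clauses and to negation. This gives, in polynomial time, a conjunction $\psi$ of exactly-one clauses with a variable $u_\ell$ for each literal $\ell$ over $\bar x$. The formula $\varphi\wedge\bigwedge U$ is satisfiable iff $\psi$ has a model in which all $u_\ell$ with $\ell\in U$ are true.

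Let $H$ describe a binary polymorphism $f_u$ for each variable $u$ of $\psi$, and a ternary polymorphism $g_c$ for each clause $c=(u,v,w)$, subject to
\[
f_u(x,y)=g_c(x,y,y),\quad f_v(x,y)=g_c(y,x,y),\quad f_w(x,y)=g_c(y,y,x).
\]
Let $B_\ell$ be the set of soft atoms saying that $f_{u_\ell}$ is protective.

A solution of $H\cup\bigcup_{\ell\in U}B_\ell$ gives the model $u\mapsto\xi(f_u)$ of $\psi$, in which all $u_\ell$ with $\ell\in U$ are true. Conversely, take such a model. Let $f_u$ be the first projection if $u$ is true and the second otherwise. Let $g_c$ be the projection onto the true position of $c$. This is a solution, since the first projection is protective.

Lemma~\ref{lem:transfer}(b) now gives the claim with $X=H^\circ$ and $Z_\ell=B_\ell^\circ$.\qed

\subsection{Proof of Lemma~\ref{lem:retract}}

We may assume that $H$ has a variable. Let $W$ be the complete set. If $W$ is empty, then $H$ has no solution. Otherwise put $D_v=\{w(v)\mid w\in W\}$. This is the set of all values of $v$ in solutions of $H$, so it is closed under polymorphisms.

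Call a family of maps $p_v:D_v\to D_v$ \emph{admissible} if, for every atom $R(v_1,\dots,v_r)$ that is soft or belongs to $H$,
\[
\bar d\in R\cap(D_{v_1}\times\dots\times D_{v_r})\quad\text{implies}\quad(p_{v_1}(d_1),\dots,p_{v_r}(d_r))\in R.
\]
Admissible families are closed under composition, and they map solutions of $H\cup B$ to solutions of $H\cup B$.

If $f$ is protective and $w\in W$, the family $x\mapsto f(x,w(v))$ is admissible. For atoms of $H$, this holds because $w$ satisfies them and $f$ is a polymorphism. For soft atoms, it holds because $f$ is protective.

\paragraph{Shrinking the domains} We maintain an admissible family with $p_v\circ p_v=p_v$, starting from the identity. Let $I_v$ be the image of $p_v$. Suppose there are a variable $v$, an element $d\in I_v$ and a protective $f$ such that $x\mapsto p_v(f(x,d))$ is not injective on $I_v$. Choose $w\in W$ with $w(v)=d$. For every variable $u$, define
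\[
q_u(x)=p_u\bigl(f(p_u(x),w(u))\bigr),
\]
and replace $p_u$ by the $|E|!$-fold iterate of $q_u$.

The new family is admissible and again satisfies $p_u\circ p_u=p_u$. No image grows, and $I_v$ shrinks strictly. After at most $|E|$ steps per variable we therefore reach the following state:
\begin{equation}\label{eq:stable}
x\mapsto p_v(f(x,d))\text{ is injective on }I_v
\end{equation}
for all $v$, all $d\in I_v$ and all protective $f$. This takes polynomial time because $\bE$ is fixed. By admissibility, $H\cup B$ has a solution iff it has one that maps every $v$ into $I_v$.

\paragraph{The remaining algebras} Let $\mathbf I_v$ be the algebra on $I_v$ with an operation $p_v\circ g$ for each idempotent polymorphism $g$ of $\bE$. It is idempotent. We claim that it has no projection factor.

Suppose $(S,\kappa)$ is one, and let $i(g)$ be the index of $p_v\circ g$. This index is unique because $\kappa$ is surjective. For an arbitrary polymorphism $g$, the map $\alpha(x)=g(x,\dots,x)$ is an automorphism of the core $\bE$. Hence $\hat g=\alpha^{-1}\circ g$ is an idempotent polymorphism. The passage from $g$ to $\hat g$ commutes with identifying and permuting arguments. It also preserves protectiveness.

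For binary $f$, put $\xi(f)=1$ if $i(\hat f)=1$, and $\xi(f)=0$ otherwise. This is a selector: among $g(x,y,y)$, $g(y,x,y)$ and $g(y,y,x)$, value $1$ goes exactly to the one with $x$ in position $i(\hat g)$. As $\bE$ is not sensitive, some protective $f$ has $i(\hat f)=2$.

Choose $d\in S$. Then $x\mapsto p_v(\hat f(x,d))$ maps $S$ into its proper subset $\kappa^{-1}(\kappa(d))$. This contradicts~\eqref{eq:stable} and proves the claim.

\paragraph{Solving the remaining instance} The algebra $\mathbf I_v$ is determined by the map $p_v$, so only finitely many algebras can arise over all inputs. They have a common signature. Let $\mathbf M$ be their product.

The algebra $\mathbf M$ has no projection factor either. To see this, let $(S,\kappa)$ be a projection factor of a product of two idempotent algebras. The fibres of $S$ over the first coordinate are subuniverses, by idempotence. If $\kappa$ is nonconstant on some fibre, the second algebra has a projection factor. Otherwise $\kappa$ depends only on the first coordinate, and the first algebra has one. Induction extends this to finite products.

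Now let every variable $v$ range over $M$, and let every atom of $H\cup B$ read only the coordinate belonging to $\mathbf I_v$. The new instance is solvable iff $H\cup B$ has a solution in the sets $I_v$. By admissibility, $R\cap(I_{v_1}\times\dots\times I_{v_r})$ is a subuniverse of $\mathbf I_{v_1}\times\dots\times\mathbf I_{v_r}$ for each of its atoms. So all new relations are invariant under $\mathbf M$. Their arities are bounded, and hence they belong to a fixed finite set of invariant relations. Fact~1 solves the instance in polynomial time.\qed

\subsection{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

Separately constructed ABoxes are placed on disjoint individuals, so Lemma~\ref{lem:types} applies to them. For each propositional variable $x$ we use a fresh individual $z_x$, and we define the \emph{tags} $\tau(x)=L(z_x)$ and $\tau(\neg x)=\neg L(z_x)$. A set of tags is consistent iff it contains no complementary pair.

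All inputs below come from consistent PriCL databases. Each member of $\cP$ becomes a one-leaf case of a court that is incomparable to the other courts. Each binding case becomes a one-leaf case $\pres\to\facts$ of a court above the deciding court. Every case takes its prerequisites as its description. Only strictly higher courts bind, so the database has no hierarchical conflict. We tacitly add $L(z)$, for a fresh $z$, to the prerequisites of every binding case. This makes its assessment inapplicable without affecting whether the case is active.

(a) Given a CNF formula with $n\geq1$ clauses, take $X,Z_1,\dots,Z_n$ from Lemma~\ref{lem:chain}. Put $\CD=X$ and $\cB=\emptyset$. For every literal $\ell$ of the $j$-th clause, include the assessment
\[
\emptyset\to Z_j\cup\{\tau(\ell)\}.
\]
A selection is consistent iff its literals are. A consistent selection entails $L(a)$ iff it includes an assessment for every clause. Thus a support exists iff the formula is satisfiable.

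(b) We reduce from the truth of $\exists\bar x\,\forall\bar y\,\neg\varphi$, with $\varphi$ in CNF. We may assume that $\varphi$ is satisfiable, by adding one new variable of $\bar x$ positively to every clause. Take $X$ and the $Z_\ell$ from Lemma~\ref{lem:steer}. Put $\CD=X$ and $\cB=\emptyset$, and include the assessments $\emptyset\to Z_\ell\cup\{\tau(\ell)\}$.

The supports are exactly the partial assignments to $\bar x$ that cannot be extended to a model of $\varphi$. Such a partial assignment exists iff a total one does.

For (c) and (d), consistency is hard. By Lemma~\ref{lem:merge}, we can compute from a CNF formula $\psi$ two consistent ABoxes $X_\psi$ and $X'_\psi$ whose union is consistent iff $\psi$ is satisfiable.

(c) Put $\CD=X_\psi$, with $a$ fresh. Use the single assessment $\emptyset\to\{L(a)\}$ and the single binding case $(X'_\psi,\{\neg L(a)\})$. A support exists iff this case is inactive, that is, iff $\psi$ is unsatisfiable.

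(d) Take pairs $(\varphi_i,\psi_i)$, $1\leq i\leq m$, as in Fact~3, and new variables $c_1,\dots,c_m$. Include every $X_{\psi_i}$ in the case description, and use the binding cases $(X'_{\psi_i},\{\tau(\neg c_i)\})$. Their only effect on a consistent selection is to forbid the tag $\tau(c_i)$ whenever $\psi_i$ is satisfiable.

If $\cS$ is unbounded, add the construction of (a) for the formula
\[
(c_1\vee\dots\vee c_m)\wedge\bigwedge_{i}\ \bigwedge_{C\text{ clause of }\varphi_i}(\neg c_i\vee C).
\]
A support uses some $\tau(c_i)$ for the first clause. Then $\psi_i$ is unsatisfiable, and the other selected literals satisfy $\varphi_i$. Conversely, suppose $\varphi_i$ is satisfiable and $\psi_i$ is not. Extend a model of $\varphi_i$ by making $c_i$ true and all other $c_j$ false. Choosing a true literal from every clause gives a support.

If merging is hard, compute a consistent $\Sigma$-ABox $Y_i$ and a consistent $\Delta$-ABox $Y'_i$ whose union is consistent iff $\varphi_i$ is satisfiable. Add all $Y_i$ to the case description, and use the assessments
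\[
\emptyset\to Y'_i\cup\{\tau(c_i),L(a)\},
\]
with $a$ fresh. Every support is nonempty. If it contains the $i$-th assessment, then $\varphi_i$ is satisfiable and $\psi_i$ is not. Conversely, for such an $i$ this assessment alone is a support.\qed

\subsection{Proof of Proposition~\ref{prop:upper}}

By Lemma~\ref{lem:types} and closure of $\Sigma$ under negation, (S1)--(S4) can be checked by polynomially many consistency tests. Guessing $\cA$ gives the $\Sigma_2^p$ bound, and also the $\NP$ bound when consistency is easy.

Conditions (S1), (S3) and (S4) pass to subsets of $\cA$. If $\cS$ is bounded with bound $k$, every support therefore contains a support of size at most $k$. Enumerating these candidates gives the $\PT$ bound.

Suppose $\cS$ is bounded and merging is easy, and fix a candidate of size at most $k$. Conditions (S1) and (S2) are in $\coNP$. We check (S3) in polynomial time by merging the selected facts into $\CD$, one assessment at a time, stopping at the first failure.

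For each binding case, run the same procedure from $\CD\cup(\facts\cap\pres)$. Add first $\facts\setminus\pres$ and then the selected facts. Cut off any call that exceeds the time bound of the merging algorithm. If the case is active, the initial ABox is consistent, so the answer is correct. Hence (S4) says that each binding case is inactive or passes this procedure. That is a $\coNP$ condition. The class $\coNP$ is closed under polynomial conjunctions and disjunctions, which gives the bound.

Finally, suppose $\cS$ is not sensitive, and consider the algorithm preceding the proposition. In Step~2, the guessed solutions of $H_t$ form a complete set, because they realize every pair found in Step~1. The instance $K(\cA)[a]^\sharp$ extends $H_t$ by soft atoms only. So Lemma~\ref{lem:retract} gives correct answers in polynomial time, and Step~2 is an $\NP$ query.

By Lemma~\ref{lem:transfer}(a), every accepted $\cA$ satisfies (S2). The other three conditions are checked directly. Conversely, every support has $K(\cA)[a]\to\bT_t$ for some $t\ni L$, and it is accepted. Fact~3 gives membership in $\Theta_2^p$.\qed

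\subsection{Proof of Theorem~\ref{thm:ded}}

The upper bounds follow from two permissibility tests.

In reductions (a)--(c) of Proposition~\ref{prop:lower}, every consistent $K(\cA)$ is consistent with $L(a)$. Hence $\neg L(a)$ is never permitted, and these lower bounds also hold for deducibility.

If $\bar\cS$ is unbounded or sensitive, apply (a) or (b) to $\bar\cS$, and add the assessment $\emptyset\to\{L(a)\}$. In both reductions the case description alone does not entail $\neg L(a)$, so $L(a)$ is permitted. The new assessment belongs to no support for $\neg L(a)$. Thus $L(a)$ is deducible iff the original input is negative. This gives $\coNP$-hardness and $\Pi_2^p$-hardness, respectively.\qed

\subsection{Proof of Theorem~\ref{thm:norms}}

Flags do not affect (S2)--(S4). In a bounded setting, consider each set of at most $k$ assessments that is a support when all flags are present. It yields one norm, whose condition consists of the flags among its prerequisites. These norms express the policy.

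In an unbounded setting, use a flag $F(e_{\{u,v\}})$ for each possible edge of a graph on $n$ vertices, and put $h=\lfloor n^{1/4}\rfloor$ for $n\geq16$. Apply Lemma~\ref{lem:chain} with ABoxes $Z_{ij}$ indexed by $1\leq i<j\leq h$. Put $\CD=X$ and $\cB=\emptyset$. On fresh individuals, let
\[
P_{iu}=\{L(z_{iu})\}\cup\{\neg L(z_{iv})\mid v\neq u\}.
\]
For all $i<j$ and all $u\neq v$, include the assessment
\[
\{F(e_{\{u,v\}})\}\to Z_{ij}\cup P_{iu}\cup P_{jv}.
\]
Consistency allows at most one vertex for each position $i$. Entailment requires an assessment for every pair $i<j$. Hence $L(a)$ is permitted iff the graph given by the flags has a clique of size $h$. Monotone circuits for this function have size $2^{n^{\Omega(1)}}$ by Alon and Boppana~\cite{ab}. None of the lemmas used here depends on $\PT\neq\NP$.\qed

\subsection{Proofs for Example~\ref{ex:five} and Corollary~\ref{cor:privacy}}

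\paragraph{The example} Under $\KB_1$, consistency is easy. A consistent ABox entails $L(a)$ iff an $r$-path leads from $a$ to an individual asserted to be in $L$. The setting is therefore bounded iff $r$ is not assessable.

Under $\KB_2$, consistency includes graph 3-colourability. The assessable assertions are independent of the graph, so the setting is bounded and merging is easy.

Under $\KB_3$, call an individual a \emph{source} if it is asserted to be in $L$ or its connected $e$-component is not 3-colourable. A consistent ABox entails $L(a)$ iff $a$ reaches a source, following $r$-edges forwards and $e$-edges in either direction. Indeed, $L$ is forced on all individuals that reach a source, and all others can be coloured and placed outside $L$. Consistency is hard and both settings are unbounded, so both problems are $\Theta_2^p$-hard.

If $e$ is not assessable, one round of queries finds the non-3-colourable components of $\CD$, the applicable assessments and the active cases. One further $\NP$ query decides whether a support exists. This gives membership in $\Theta_2^p$.

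Suppose $e$ is assessable, and let $t$ be the type of an uncoloured element of $L$ with an $e$-loop. Every connected $e$-graph $X$ containing $a$ has $X[a]\to\bT_t$. It entails $L(a)$ iff it is not 3-colourable. A complete set of solutions for $\{G(a)\}^\sharp$ on the variables of $X$ is easy to compute. If the setting were not sensitive, Lemmas~\ref{lem:transfer}(a) and~\ref{lem:retract} would therefore decide 3-colourability in polynomial time. So it is sensitive, and permissibility is $\Sigma_2^p$-complete.

\paragraph{The corollary} Only the lower bounds need attention. The name $L$ occurs neither in $\KB$ nor under a quantifier. So we may replace the conjunction $C$ of the concepts asserted of an individual by $C[L/\top]\sqcup C[L/\bot]$ without changing consistency. If consistency is hard, it is therefore already hard for $\Sigma_0$, and Lemma~\ref{lem:merge} provides $X_\psi$ and $X'_\psi$ over $\Sigma_0$.

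Binding cases are used only when consistency is hard. Then $\Sigma_0$ contains a role $r$ for which $r(z,z')$ is consistent. We use this assertion, on fresh individuals, in place of the tacit prerequisite $L(z)$.

In the reductions based on Lemmas~\ref{lem:chain} and~\ref{lem:steer}, move the $\Delta$-assertions of $X$ into one extra assessment without prerequisites. It can be added to every support, so the answer does not change. In the reduction from merging, move the $\Delta$-assertions of all $Y_i$ into one extra binding case that has only the tacit prerequisite. This case is always active, so (S4) enforces the same consistency tests as before. All case descriptions and prerequisites are now over $\Sigma_0$.\qed

\end{document}
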